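# Inertial projection and contraction without Minty solutions: the exact parameter region under quasi-monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much inertia and relaxation the two-step inertial projection and contraction method tolerates when the operator is quasi-monotone and Lipschitz, but the dual (Minty) problem is not assumed to be solvable. We consider inertial parameters $0\le\theta<1$, $-1<\delta\le0$ and relaxation $\gamma>0$. With the usual self-adaptive or Armijo step sizes, no choice is safe: for each one, some problem on a polytope in $\mathbb R^6$ has a periodic orbit of non-solutions. We then modify the Armijo test so that it compares with the shortest step seen so far, with tolerance at most $1/5$. The resulting method produces arbitrarily small residuals on every bounded feasible set in Hilbert space, from every start, if and only if an explicit rational function has nonnegative Taylor coefficients. In that case the best residual after $N$ iterations is $O(N^{-1/2})$. For $\delta=0$ the condition is $\gamma\le(1-\theta)^2/(1+\theta)^2$.

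**Keywords** Two-step inertia · Projection and contraction · Quasi-monotone operator · Minty solution · Periodic orbit

**Mathematics Subject Classification** 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\mathcal F:H\to H$ be continuous. The problem $VI(\mathcal F,C)$ asks for $x\in C$ with
$$\langle\mathcal Fx,y-x\rangle\ge0\quad\forall y\in C.\tag{1.1}$$
Write $\mathcal S$ for its solution set. The points $x\in C$ with $\langle\mathcal Fy,y-x\rangle\ge0$ for all $y\in C$ are the dual, or Minty, solutions. They form a set $\mathcal S_D\subset\mathcal S$.

The projection and contraction method goes back to He [7] and Sun [15], and inertial versions were studied in [4, 13]. Okeke, Adamu, Kunene and Uzun Ozsahin [10] added a second inertial term. Their two relaxation parameters act only through their product, which we call $\gamma$.

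**Algorithm 1.1** ([10]). Given $x_{-1},x_0,x_1\in H$, compute
$$\begin{cases}w_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\ y_n=P_C(w_n-\lambda_n\mathcal Fw_n)\qquad(\text{stop if }y_n=w_n),\\ d_n=w_n-y_n-\lambda_n(\mathcal Fw_n-\mathcal Fy_n),\\ x_{n+1}=w_n-\gamma\rho_nd_n,\qquad \rho_n=\langle w_n-y_n,d_n\rangle/\|d_n\|^2,\end{cases}\tag{1.2}$$
with $\rho_n=0$ if $d_n=0$. The step sizes follow the rule
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|\mathcal Fw_n-\mathcal Fy_n\|},\ \lambda_n+a_n\Big\},\tag{1.3}$$
where $\mu\in(0,1)$, $a_n\ge0$, and the quotient is $+\infty$ if its denominator vanishes.

A common alternative to (1.3) is the Armijo rule. It reduces a trial step until $\lambda_n\|\mathcal Fw_n-\mathcal Fy_n\|\le\mu\|w_n-y_n\|$.

**Remark 1.2.** The analysis in [10] is stated for quasi-monotone operators, but its energy estimate uses a point of $\mathcal S_D$ and makes no use of quasi-monotonicity. The hypothesis $\mathcal S_D\ne\emptyset$ also underlies [9, 16, 17] and the recent two-step method of Peng, Luo and Adamu [11]. Yet a quasi-monotone problem on a compact set can have $\mathcal S_D=\emptyset$ (see [8]), although $\mathcal S\neq\emptyset$.

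This raises our question: *which parameters $(\theta,\delta,\gamma)$ does quasi-monotonicity itself permit?* Throughout the paper,
$$0\le\theta<1,\qquad-1<\delta\le0,\qquad\gamma>0.$$
Put $p(\zeta)=(1+\theta)\zeta-(\theta-\delta)\zeta^2-\delta\zeta^3$ and
$$h(\zeta)=\frac{\gamma p(\zeta)}{1-(1-\gamma)p(\zeta)}=\sum_{k\ge1}h_k\zeta^k.\tag{1.4}$$
We call $(\theta,\delta,\gamma)$ **overdamped** if $h_k\ge0$ for every $k$. For quasi-monotone Lipschitz operators and bounded $C$, we prove the following.

- With rule (1.3) or the Armijo rule, every choice of parameters has a periodic orbit of non-solutions on some problem in $\mathbb R^6$ (Theorem 4.4).
- With a modified Armijo test and $\mu\le1/5$, overdamped parameters give best residual $O(N^{-1/2})$. This needs no Minty solution, no weak continuity and no condition on the zeros of $\mathcal F$ (Theorem 3.5).
- For all other parameters the modified method also has periodic orbits, so the region is exact (Corollary 4.5). Without inertia it is $0<\gamma\le1$, half of the classical range $0<\gamma<2$.

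Some ideas are borrowed. Two-index comparisons were used by Crandall and Liggett [3] for accretive operators, and by Cominetti, Soto and Vaisman [2] for Krasnosel'skiĭ–Mann iterations. Nonnegative Taylor coefficients govern positivity and contractivity of time discretizations [1, 14]. Goujaud, Taylor and Dieuleveut [6] delimit momentum parameters by building a problem around a prescribed cycle. Limit cycles for general nonmonotone operators are well known (see [12]). Here the cycle must be compatible with global quasi-monotonicity.

## 2 Preliminaries

**Definition 2.1.** $\mathcal F$ is *quasi-monotone* on a set if, for any two of its points $x,y$,
$$\langle\mathcal Fx,x-y\rangle\ge0\quad\text{or}\quad\langle\mathcal Fy,y-x\rangle\ge0.$$
This is equivalent to the usual implication. The *residual* at $y\in C$ is $\operatorname{res}(y)=\operatorname{dist}(0,\mathcal Fy+N_C(y))$, where $N_C$ is the normal cone. It vanishes exactly on $\mathcal S$.

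**Lemma 2.2.** *For $w,v\in H$ and $\lambda>0$, we have $\|w-P_C(w-2\lambda v)\|\le2\|w-P_C(w-\lambda v)\|$.*

*Proof.* Put $a=w-P_C(w-\lambda v)$ and $b=w-P_C(w-2\lambda v)$. Monotonicity of $N_C$ gives $\langle2a-b,b-a\rangle\ge0$. Hence $(\|b\|-\|a\|)(\|b\|-2\|a\|)\le0$. □

**Lemma 2.3** (Pringsheim [5, Theorem IV.6]). *If a power series has nonnegative coefficients and radius of convergence $R\in(0,\infty)$, then $R$ is a singular point of its sum.*

Set $q(\zeta)=1-\theta\zeta-\delta\zeta^2$ and $U=(1-\theta-\delta)/\gamma$. Then $1-p(\zeta)=(1-\zeta)q(\zeta)$, and $q$ has no zero in the closed unit disc.

**Lemma 2.4.** *If $(\theta,\delta,\gamma)$ is overdamped, then $\gamma\le1$, $\sum h_k=1$ and $\sum kh_k=U$.*

*Proof.* Since $h_2=\gamma[(1-\gamma)(1+\theta)^2-(\theta-\delta)]$, we have $\gamma\le1$. Since $p\le1$ on $[0,1]$, the function $h$ has no pole there. By Lemma 2.3 its radius of convergence exceeds $1$. Finally, $h(1)=1$ and $h'(1)=U$. □

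Write
$$g_n=-\rho_nd_n,\qquad z_n=w_n+g_n,$$
so that $x_{n+1}=(1-\gamma)w_n+\gamma z_n$. With $B$ the backward shift, the first line of (1.2) becomes
$$w=p(B)\big((1-\gamma)w+\gamma z\big).\tag{2.1}$$

## 3 Main results

**Assumption 3.1.**

(a) $C$ is bounded.

(b) $\mathcal F$ is $L$-Lipschitz on $H$.

(c) $\mathcal F$ is quasi-monotone on $C$.

**Algorithm 3.2.** Choose $\bar\lambda>0$, $\mu\in(0,1/5]$ and $x_{-1},x_0,x_1\in H$. Set $r_0=+\infty$ and $n=1$.

1. Compute $w_n$ as in (1.2), and write $y_n(\lambda)=P_C(w_n-\lambda\mathcal Fw_n)$.
2. Let $\lambda_n$ be the largest $\lambda\in\{\bar\lambda,\bar\lambda/2,\bar\lambda/4,\dots\}$ such that
$$\lambda\|\mathcal Fw_n-\mathcal Fy_n(\lambda)\|\le\mu\min\{\|w_n-y_n(\lambda)\|,\ r_{n-1}\}.\tag{3.1}$$
3. Put $y_n=y_n(\lambda_n)$ and $r_n=\min\{\|w_n-y_n\|,r_{n-1}\}$. If $y_n=w_n$, stop: $y_n\in\mathcal S$.
4. Compute $x_{n+1}$ by (1.2), increase $n$ and return to Step 1.

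The only change from the Armijo rule is the term $r_{n-1}$. Below, $N$ is any index up to which the algorithm has not stopped.

**Lemma 3.3.** *Under Assumption 3.1, Step 2 terminates. With $\underline\lambda=\min\{\bar\lambda,\mu/(4L)\}$,*
$$\min_{n\le N}\operatorname{res}(y_n)\le(1+\mu)\,r_N/\underline\lambda.$$

*Proof.* Since $r_{n-1}>0$ and $C$ is bounded, (3.1) holds for all small $\lambda$.

Choose $n\le N$ with $\|w_n-y_n\|=r_N$, so that $r_N\le r_{n-1}$. If $\lambda_n<\bar\lambda$, then the trial $2\lambda_n$ was rejected. By Lemma 2.2, $b=\|w_n-y_n(2\lambda_n)\|$ is at most $2r_{n-1}$. Thus
$$2\lambda_nLb>\mu\min\{b,r_{n-1}\}\ge\mu b/2.$$
In either case $\lambda_n\ge\underline\lambda$. To finish, note that $d_n/\lambda_n\in\mathcal Fy_n+N_C(y_n)$ and $\|d_n\|\le(1+\mu)r_N$. □

**Lemma 3.4.** *Under Assumption 3.1, for $1\le n\le N$,*
$$\|y_n-z_n\|\le\mu r_n,\qquad\|g_n\|\ge\sqrt{1-\mu^2}\,r_n.$$
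*Moreover, for $1\le n,m\le N$, the following inequality holds, possibly after exchanging $n$ and $m$:*
$$\|w_n-z_m\|^2\ge\|z_n-z_m\|^2+\|g_n\|\big(\|g_n\|-2\mu r_m\big).\tag{3.2}$$

*Proof.* By (3.1), $\|w_n-y_n-d_n\|\le\mu r_n$. In particular $\rho_n>0$. The vector $w_n-z_n$ is the orthogonal projection of $w_n-y_n$ onto $\mathbb Rd_n$. This gives $y_n-z_n\perp g_n$ and the first two bounds.

By quasi-monotonicity we may assume $\langle\mathcal Fy_n,y_n-y_m\rangle\ge0$. Since $d_n\in\lambda_n\mathcal Fy_n+N_C(y_n)$, we get $\langle d_n,y_n-y_m\rangle\ge0$. Therefore $\langle g_n,y_m-z_n\rangle\ge0$, and so
$$\langle g_n,z_m-z_n\rangle\ge-\mu r_m\|g_n\|.$$
Expanding $\|w_n-z_m\|^2=\|z_n-z_m-g_n\|^2$ gives (3.2). □

We extend the sequences to the past. Put $x_j=x_{-1}$ for $j<-1$. For $j\le0$, define $w_j$ by (1.2) and set $z_j=w_j+(x_{j+1}-w_j)/\gamma$. Then (2.1) holds at every index, and $w_j=z_j=x_{-1}$ for $j\le-2$.

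Let $\Delta<\infty$ be the diameter of the union of $\{z_j:j\le0\}$ and the closed $\mu r_1$-neighbourhood of $C$. This union contains every $z_j$. If $x_{-1}=x_0=x_1\in C$, then $\Delta\le\frac75\operatorname{diam}C$.

**Theorem 3.5.** *Let Assumption 3.1 hold and let $(\theta,\delta,\gamma)$ be overdamped. If Algorithm 3.2 has not stopped by iteration $N$, then*
$$\min_{n\le N}\operatorname{res}(y_n)\le4\Delta\max\Big\{\frac1{\bar\lambda},\frac{4L}\mu\Big\}\sqrt{\frac{1-\theta-\delta}{\gamma N}}.$$
*In particular, if $\dim H<\infty$, the algorithm either stops at a solution or has a cluster point of $\{y_n\}$ in $\mathcal S$.*

*Proof.* Apply (2.1) to $w-x_{-1}$ and $z-x_{-1}$, which vanish in the far past. Together with Lemma 2.4 this gives
$$w_n=\sum_{k\ge1}h_kz_{n-k},\tag{3.3}$$
a convex combination.

Suppose that $0\le n_1<n_2\le N$ and that $\epsilon\le r_n\le2\epsilon$ for $n_1<n\le n_2$. For $n,m$ in this range, the last term of (3.2) is at least
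$$\sqrt{24/25}\,\big(\sqrt{24/25}-4/5\big)\epsilon^2>\epsilon^2/6.$$
For integers $n,m\le n_2$ define
$$\Gamma(n,m)=\|z_n-z_m\|^2+\frac{\epsilon^2}{6U}(n+m).$$
This symmetric function attains its maximum, because its first term is bounded.

Suppose a maximizer had $n,m>n_1$. Order it so that (3.2) holds. By (3.3), convexity and Lemma 2.4,
$$\sum_kh_k\Gamma(n-k,m)\ge\|w_n-z_m\|^2+\frac{\epsilon^2}{6U}(n+m-U)>\Gamma(n,m),$$
which is impossible. So every maximizer has $\min\{n,m\}\le n_1$. Comparing with $\Gamma(n_2,n_2)$ yields
$$n_2-n_1\le6U\Delta^2/\epsilon^2.$$

The sequence $r_n$ is nonincreasing. Hence, for each $j\ge0$, the indices $n\le N$ with $2^jr_N\le r_n<2^{j+1}r_N$ form an interval. Summing the last bound over $j$ gives $N\le8U\Delta^2/r_N^2$. Lemma 3.3 now proves the estimate.

The final assertion follows from compactness of $C$ and closedness of the graph of $\mathcal F+N_C$. □

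**Remark 3.6.** By (3.3), every trial satisfies $\|w_n-y_n(\lambda)\|\le\Delta$. So (3.1) holds as soon as $\lambda L\le\mu\min\{1,r_{n-1}/\Delta\}$. By Lemma 3.3, a residual at most $\epsilon$ therefore costs $O(\epsilon^{-2}\log(1/\epsilon))$ projections and evaluations of $\mathcal F$.

## 4 Periodic orbits

We first build a path along a straight line, with period one, and then bend an odd number of periods into a large circle. Only neighbouring points and nearly antipodal points can then violate quasi-monotonicity. A short sideways pulse at position $0$, facing a sideways excursion at position $1/2$, creates the slack needed to close the orbit.

Put
$$f(\zeta)=U\,\frac{1-(1-\gamma)p(\zeta)}{q(\zeta)}=\sum_{k\ge0}f_k\zeta^k.$$
Then $\sum f_k=1$, $|f_k|\le c\nu^k$ for some $\nu\in(0,1)$, and $f(\zeta)(1-h(\zeta))=U(1-\zeta)$. Any periodic sequence $(\xi_n)_{n\in\mathbb Z}$ *generates* the sequences
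$$g_n=U(\xi_{n+1}-\xi_n),\quad z_n=\sum_{k\ge0}f_k\xi_{n+1-k},\quad w_n=z_n-g_n,\quad x_{n+1}=w_n+\gamma g_n.\tag{4.1}$$
These satisfy $(1-p(B))z=(1-(1-\gamma)p(B))g$, which is equivalent to (2.1).

Let $V_0=(0,0)$, $V_1=(1,0)$ and $V_2=(1,1)$. Consider vectors $\omega_0,\dots,\omega_J,E\in\mathbb R^2$, and set $\omega_n=0$ for $n>J$. Define
$$\bar\omega=\sum_n\omega_n,\qquad\Omega_n=\sum_{k=0}^nf_k\sum_{j=0}^{n-k}\omega_j.$$
Put $\tilde\Omega_0=\Omega_0+E$ and $\tilde\Omega_n=\Omega_n$ for $n\geq1$. We call these data a *pulse* if $E\perp\omega_0$, $\langle\bar\omega,V_2\rangle<0$, and there are levels $T_0,\dots,T_J\in\{0,1,2\}$ such that, for $0\le n\le J$:

- (P1) $\langle\omega_n,V_i\rangle\ge0$ for $0\le i\le T_n$;
- (P2) the $i$-th coordinate of $\tilde\Omega_n$ is nonnegative for $T_n<i\le2$.

**Lemma 4.1.** *A pulse always exists. If $(\theta,\delta,\gamma)$ is not overdamped, there is one with $E=0$.*

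*Proof.* The identity $f(1-h)=U(1-\zeta)$ gives the triangular system
$$U\omega_n=\Omega_n-\sum_{k=1}^nh_k\Omega_{n-k}.$$
For the first claim take $J=0$, $U\omega_0=\Omega_0=(-2,1)$, $E=(2,4)$ and $T_0=0$.

For the second, let $h_J<0$ and take $E=0$. Prescribe $\Omega_0=(1,-1)$, $\Omega_n=0$ for $0<n<J$, and $\Omega_J=(h_J,0)$. Then
$$U\omega_0=(1,-1),\qquad U\omega_n=-h_n(1,-1)\ \ (0<n<J),\qquad U\omega_J=(0,h_J).$$
The levels $T_0=2$, $T_n=0$ for $0<n<J$, and $T_J=1$ satisfy (P1) and (P2). Finally, $U\langle\bar\omega,V_2\rangle=h_J<0$. □

**Lemma 4.2.** *Fix a pulse. For every sufficiently small $\eta>0$ there are $K\in\mathbb N$, $\tau>0$ and points $(X_n,Q_n)\in\mathbb R\times\mathbb R^2$, with $X_{n+K}=X_n+1$ and $Q_{n+K}=Q_n$, that have the following properties. Write*
$$(t_n,G_n)=(X_{n+1}-X_n,\,Q_{n+1}-Q_n),\qquad(Y_n,Z_n)=\sum_kf_k\,(X_{n+1-k},Q_{n+1-k}).$$
*Let $\tilde Z_n=Z_n+\eta\tau E$ if $K$ divides $n$, and $\tilde Z_n=Z_n$ otherwise. Then $t_n>0$, $Y_n$ is strictly increasing, $t_0\ge\tau$, $G_0=\eta\tau\omega_0$, and:*

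(a) *$t_n(Y_m-Y_n)+\langle G_n,\tilde Z_m-\tilde Z_n\rangle>0$ whenever $n<m$.*

(b) *There is a $K$-periodic sequence $b_n$ with positive mean such that, for all $n,m$, either $\Lambda(n,m)\ge b_n$ or $\Lambda(m,n+K)\ge b_m$, where*
$$\Lambda(n,m)=t_n\big(X_n+X_{n+1}-Y_n-Y_m+\tfrac12\big)+\langle G_n,\tilde Z_m-\tilde Z_n\rangle.$$

*Proof.* We choose $\eta$ small, then $A>0$ small, then $K$ large and even. Put $\ell=A^{3/2}\le1/100$ and $\tau=K^{-1/2}$. Constants $c$ are independent of $\eta$, $A$ and $K$. Constants in $O(\cdot)$ are independent of $K$.

**Step 1: Construction.** Fix $\kappa>1$ with $\kappa\nu<1$ and $\sum|f_k|(\kappa^k-1)\le\frac12$. Define the $K$-periodic sequence $t_n$ by
$$t_n=\tau\kappa^{-|n|}+t_*\qquad(|n|\le K/2),$$
where $t_*=(1+O(\tau))\tau^2$ makes the sum over a period equal to $1$. Translate $X$ so that $Y_{-1}=0$.

We have $\kappa^{-k}\le t_{n-k}/t_n\le\kappa^k$ and $Y_n-Y_{n-1}=\sum f_kt_{n-k}$. Consequently,
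$$t_n\le2\tau,\quad\sum_{n=0}^{K-1}t_n^2=O(\tau^2),\quad\tfrac12t_n\le Y_n-Y_{n-1}\le\tfrac32t_n,\quad|Y_n-X_n|\le ct_n.\tag{4.2}$$
The indices with $Y_n\in(0,1]$ are $0\le n<K$. If $\operatorname{dist}(Y_n,\mathbb Z)\ge\frac18$, then $\operatorname{dist}(n,K\mathbb Z)\ge K/9$ and $t_n=O(\tau^2)$.

Consider the intervals
$$I_1=(\tfrac12,\tfrac12+\ell),\quad I_2=(\tfrac12+\ell,\tfrac12+2\ell),\quad I_3=(\tfrac34,\tfrac78),\quad I_4=(\tfrac1{16},\tfrac18).$$
Choose a smooth $1$-periodic map $\varphi:\mathbb R\to\mathbb R^2$ whose derivative is compactly supported in $I_1\cup I_2\cup I_3$ modulo $1$. It moves monotonically along straight segments:

- from $0$ to $AV_1$ on $I_1$, and from $AV_1$ to $AV_2$ on $I_2$, with speed at most $2A^{-1/2}$;
- from $AV_2$ back to $0$ on $I_3$, with speed at most $16A$.

Choose a smooth nondecreasing $\chi$ with $\chi(0)=0$ and $\chi(u+1)=\chi(u)+1$, such that $\chi'$ is compactly supported in $I_4$ modulo $1$. Put $Q_0=0$ and, for $0\le n<K$,
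$$G_n=\varphi(X_{n+1})-\varphi(X_n)+\eta\tau\big[\omega_n-(\chi(X_{n+1})-\chi(X_n))\bar\omega\big].$$
These vectors sum to zero, so $Q$ extends periodically.

For large $K$ we have $G_n=\eta\tau\omega_n$ when $0\le n\le J$. For $J<n<K$, we have $G_n=0$ unless $Y_n\in I_1\cup\dots\cup I_4$.

Call $n$ *steep* if $Y_n\in I_i$ with $i\in\{1,2\}$. Then $G_n$ is a nonnegative multiple of the $i$-th coordinate vector, and $\|G_n\|\le2A^{-1/2}t_n$. For the other indices of the period, $\|G_n\|\le c(\eta+A)t_n$.

**Step 2: Estimates.** We have $\sum f_k(X_{n+1-k}-Y_n)=0$ and $|X_{n+1-k}-Y_n|\le c(k+1)\tau$. Taylor's formula therefore gives, for $0\le n<K$,
$$\tilde Z_n=\varphi(Y_n)+\eta\tau\big(\tilde\Omega_n-\chi(Y_n)\bar\omega\big)+O(\tau^2).$$
Earlier periods contribute only an exponentially small error. Since $\Omega_n\to\bar\omega$ geometrically,
$$\tilde Z_n=\eta\tau\tilde\Omega_n+O(\tau^2)\ \ (0\le n\le J),\qquad\tilde Z_n=\varphi(Y_n)+O(\tau^2)\ \ (Y_n\in[\tfrac18,1]).\tag{4.3}$$
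Also, $\|\tilde Z_m\|$ and $\|\tilde Z_m-\tilde Z_n\|$ are always at most $2A$. For small $A$ it follows that
$$|\langle G_n,\tilde Z_m\rangle|\le\frac{t_n}{100},\qquad|\langle G_n,\tilde Z_m-\tilde Z_n\rangle|\le\frac{t_n}{100}.\tag{4.4}$$

Next, $Z_j-Z_{j-1}=\sum f_kG_{j-k}$. The $\varphi$-part of $G_{j-k}$ equals $t_{j-k}\big(\varphi'(Y_j)+O((k+1)\tau)\big)$. Its $\chi$-part is $O(\tau t_{j-k})$, and its pulse part has norm at most $c\eta t_{j-k}$. Hence
$$\frac{\tilde Z_j-\tilde Z_{j-1}}{Y_j-Y_{j-1}}=\varphi'(Y_j)+\varepsilon_j+O(\tau),\qquad\|\varepsilon_j\|\le c\eta.\tag{4.5}$$
Here $\varepsilon_j$ comes from the pulse and from $E$. It is $O(\tau)$ when $\operatorname{dist}(Y_j,\mathbb Z)\ge\frac18$.

**Step 3: Proof of (a).** We may assume $0\le n<K$ and $G_n\ne0$. By (4.4), we may also assume $Y_m-Y_n<1/50$. It suffices to show that $G_n/t_n$ has inner product greater than $-1$ with each slope (4.5) for $n<j\le m$.

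If $n$ is steep, both $G_n$ and $\varphi'(Y_j)$ have nonnegative coordinates. The inner product is then at least $-O(\tau)$.

Otherwise $Y_j$ avoids $I_1\cup I_2$. Both vectors then have norm at most $c(\eta+A)$, which is less than $1$.

**Step 4: Proof of (b).** Put
$$D=Y_n+\tfrac12-Y_m,\qquad\Lambda_0(n,m)=t_nD+\langle G_n,\tilde Z_m\rangle.$$
The difference
$$\Lambda-\Lambda_0=t_n(X_n+X_{n+1}-2Y_n)-\langle G_n,\tilde Z_n\rangle$$
depends only on $n$. Its sum over a period is $O(\tau^2)$. Indeed, we have (4.2), the estimate $\tilde Z_n=\frac12(Q_n+Q_{n+1})+O(t_n)$, and the telescoping identity $\sum\langle G_n,Q_n+Q_{n+1}\rangle=0$.

We define a relation "$n$ covers $m$", invariant under shifting both indices by $K$. Call $(n,m)$ *exceptional* if, for some $u\in\frac12\mathbb Z$,
$$Y_n\in u+(0,2\ell]\quad\text{and}\quad Y_m\in u+\tfrac12+(0,2\ell].$$
For a pair that is not exceptional, $n$ covers $m$ when $D\ge0$. For an exceptional pair with $u=0$, put $T_n=2$ if $n>J$. Then $n$ covers $m$ if $Y_m\le\frac12+T_n\ell$, and otherwise $m$ covers $n+K$. By shift invariance, this determines all exceptional pairs.

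For every pair, either $n$ covers $m$ or $m$ covers $n+K$. It remains to bound $\Lambda_0(n,m)$ from below over the $m$ covered by $n$, for $0\le n<K$.

If $D\ge1/25$, then (4.4) gives $\Lambda_0\ge3t_n/100$, which exceeds each bound below. So assume $D<1/25$.

*Case I: $0\le n\le J$.* Here $Y_m\le\frac12+T_n\ell$, so $\varphi(Y_m)$ is a convex combination of the points $AV_i$ with $i\le T_n$. By (P1), (4.3) and $D\ge-2\ell$,
$$\Lambda_0\ge-4\ell\tau-O(\tau^2).$$

*Case II: $n>J$ and $Y_n\le2\ell$.* Here $G_n=0$, so $\Lambda_0\ge t_n(Y_n-2\ell)$.

*Case III: $Y_n\in(\frac12,\frac12+2\ell]$.* There are two possibilities. If $Y_m\le1$, then $\tilde Z_m=O(\tau^2)$. Otherwise $m=j+K$ with $0\le j\le J$ and $Y_n>\frac12+T_j\ell$, and (P2) gives $\langle G_n,\tilde\Omega_j\rangle\ge0$. In both situations $Y_m\le1+c\tau$, and so
$$\Lambda_0\ge t_n(Y_n-\tfrac12-c\tau)-O(\tau^2t_n).$$

*Case IV: all other $n$.* Now $D\ge0$. If $G_n=0$, then $\Lambda_0\ge0$. If $Y_n\in I_3$, then $\tilde Z_m=O(\tau^2)$, so $\Lambda_0\ge-O(\tau^2t_n)$. If $Y_n\in I_4$, then $\frac12+2\ell<Y_m<\frac58$, so $\tilde Z_m=AV_2+O(\tau^2)$. In that case
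$$\Lambda_0\ge\eta\tau A\,|\langle\bar\omega,V_2\rangle|\,\big(\chi(X_{n+1})-\chi(X_n)\big)-O(\tau^2t_n).$$

We now add these bounds over a period. By (4.2), Cases II and III are Riemann sums. They contribute at least $-2\ell^2-c\ell\tau-O(\tau^2)$ and $2\ell^2-c\ell\tau-O(\tau^2)$, respectively. The total over all four cases is therefore at least
$$\big(\eta A|\langle\bar\omega,V_2\rangle|-cA^{3/2}\big)\tau-O(\tau^2).$$
Let $b_n$ be the lower bound for index $n$ plus $\Lambda-\Lambda_0$. Then $\sum_{n=0}^{K-1}b_n>0$ when $A$ is small and $K$ is large. □

**Lemma 4.3.** *Let $\mu\in(0,1)$. For arbitrarily large $N$ there are $N$-periodic sequences $\xi_n,\hat y_n\in\mathbb R^4$ such that the sequences generated by (4.1) satisfy:*

(a) *$\hat y_n-z_n\perp g_n$ and $\|\hat y_n-z_n\|\le\mu\|g_n\|$;*

(b) *$\langle g_n,\hat y_{n+1}-\hat y_n\rangle>0$;*

(c) *if $n\not\equiv m\pmod N$, then $\langle g_n,\hat y_m-\hat y_n\rangle>0$ or $\langle g_m,\hat y_n-\hat y_m\rangle>0$.*

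*If $(\theta,\delta,\gamma)$ is not overdamped, one can take $\hat y_n=z_n$.*

*Proof.* Take a pulse from Lemma 4.1, with $E=0$ if the parameters are not overdamped. Apply Lemma 4.2 with $2\eta\|E\|\le\mu U$. Let $\bar b>0$ be the mean of $b_n$, and choose a $K$-periodic sequence $\alpha_n$ with $2(\alpha_{n+1}-\alpha_n)=b_n-\bar b$.

For a large odd integer $M$, put $R=M/(2\pi)$, $N=MK$ and
$$\xi_n=\big((R+\alpha_n/R)e^{iX_n/R},\ Q_n\big)\in\mathbb C\times\mathbb R^2.$$
The $\mathbb R^2$-component of $z_n$ is $Z_n$. Let $\hat y_n$ be $z_n$ with this component replaced by $\tilde Z_n$.

Put $\bar X_n=\frac12(X_n+X_{n+1})$. As $M\to\infty$, the complex components of $g_n/U$ and $\hat y_m$ are, respectively,
$$e^{i\bar X_n/R}\Big(it_n+\frac{b_n-\bar b}{2R}+O(R^{-2})\Big)\qquad\text{and}\qquad Re^{iY_m/R}+O(R^{-1}).$$
Thus $\|g_0\|\ge U\tau/2$ for large $M$. Together with $G_0\perp E$, this proves (a).

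With $\psi_{nm}=(Y_m-\bar X_n)/R$, we obtain, uniformly in $n$ and $m$,
$$\begin{aligned}U^{-1}\langle g_n,\hat y_m-\hat y_n\rangle={}&t_nR(\sin\psi_{nm}-\sin\psi_{nn})+\tfrac12(b_n-\bar b)(\cos\psi_{nm}-\cos\psi_{nn})\\&+\langle G_n,\tilde Z_m-\tilde Z_n\rangle+O(R^{-1}).\end{aligned}\tag{4.6}$$

Choose representatives and their order so that $0<Y_m-Y_n\le M/2$. Every term of (4.6) except $t_nR\sin\psi_{nm}$ is bounded, and $\min t_n>0$. So there is $D_0$, independent of $M$, such that (4.6) is positive when $D_0\le Y_m-Y_n\le M/2-D_0$.

The pairs with $Y_m-Y_n<D_0$ are finite in number, up to shifts by $K$. For each of them, (4.6) tends to the positive expression in Lemma 4.2(a). This also proves (b).

For the remaining pairs, put $m'=m-(M-1)K/2$. Up to shifts by $K$, the pair $(n,m')$ lies in a finite set independent of $M$. Formula (4.6) and its counterpart with $n,m$ exchanged tend to
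$$\Lambda(n,m')-b_n+\bar b\qquad\text{and}\qquad\Lambda(m',n+K)-b_{m'}+\bar b.$$
By Lemma 4.2(b), one of these limits is at least $\bar b$. This proves (c) for large $M$. □

**Theorem 4.4.** *Let $0\le\theta<1$, $-1<\delta\le0$, $\gamma>0$, $\mu\in(0,1)$ and $\lambda>0$. There are a polytope $C\subset\mathbb R^6$, a Lipschitz operator $\mathcal F$ that is quasi-monotone on all of $\mathbb R^6$, and starting points with the following properties. The iteration (1.2) with $\lambda_n\equiv\lambda$ is periodic, never stops, and satisfies $y_n\notin\mathcal S$, $\rho_n=1$ and*
$$\lambda\|\mathcal Fw_n-\mathcal Fy_n\|=\mu\|w_n-y_n\|\quad\forall n.\tag{4.7}$$
*In particular, it is an orbit of Algorithm 1.1 with $\lambda_1=\lambda$ and any $a_n\ge0$. It is also an orbit under the Armijo rule with first trial $\lambda$.*

*If $(\theta,\delta,\gamma)$ is not overdamped, there is also such an example with (4.7) replaced by*
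$$\lambda\|\mathcal Fw_n-\mathcal Fy_n\|\le\mu\min_k\|w_k-y_k\|\quad\forall n.\tag{4.8}$$

*Proof.* **The points.** Take the sequences of Lemma 4.3, and denote its vectors $g_n$ by $\hat g_n$. Embed $\mathbb R^4$ in $\mathbb R^6$, and call the fifth coordinate the *height*. Add $\varepsilon\cos(2\pi n/N+\phi)e_5$ to $\xi_n$, and generate $g_n,z_n,w_n,x_n$ anew by (4.1).

The map $\xi_{n+1}\mapsto w_n$ has symbol $U\gamma p/q$. This is nonzero at $e^{-2\pi i/N}$ for large $N$, since $p(1)=1$. For a suitable $\phi$, the heights of $w_1,\dots,w_N$ are therefore distinct and nonzero.

Define the periodic sequence
$$y_n=\hat y_n+s_n\hat g_n+\beta_ne_6,$$
where $s_n=O(\varepsilon^2)$ is determined by $y_n-z_n\perp g_n$. All $y_n$ have height zero. For small $\varepsilon$, the strict inequalities (b) and (c) of Lemma 4.3 persist for $g_n$ and $y_n$. They do not depend on $\beta_n$.

To obtain (4.7), choose $\beta_n$ so that $\|y_n-z_n\|=\mu(1-\mu^2)^{-1/2}\|g_n\|$. This is possible for small $\varepsilon$ by Lemma 4.3(a), and it gives $\|y_n-z_n\|=\mu\|w_n-y_n\|$.

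To obtain (4.8), take $\hat y_n$ equal to the unperturbed $z_n$, and take $\beta_n=0$. Then $\|y_n-z_n\|=O(\varepsilon)$, while $\min_k\|w_k-y_k\|$ stays bounded away from zero.

**The values of the operator.** Let $C=\operatorname{conv}\{y_1,\dots,y_N\}$. The $2N$ points $w_n,y_n$ are distinct. For a large constant $\Theta$, prescribe
$$\lambda\mathcal Fw_n=w_n-y_n+\Theta e_5,\qquad\lambda\mathcal Fy_n=-g_n+\Theta e_5.$$
Since $C$ lies at height zero, $P_C(w_n-\lambda\mathcal Fw_n)=P_C(y_n-\Theta e_5)=y_n$. Moreover,
$$\lambda(\mathcal Fw_n-\mathcal Fy_n)=z_n-y_n,\qquad d_n=-g_n,\qquad\rho_n=1.$$
Thus (1.2) holds, together with (4.7) or (4.8). We have $w_n\ne y_n$. Also $\langle\mathcal Fy_n,y_{n+1}-y_n\rangle<0$ by Lemma 4.3(b), so $y_n\notin\mathcal S$.

**The extension.** For any two distinct prescribed points $u,u'$, we claim that
$$\langle\mathcal Fu,u-u'\rangle>0\quad\text{or}\quad\langle\mathcal Fu',u'-u\rangle>0.\tag{4.9}$$
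For two of the $y_n$, this is Lemma 4.3(c). Any other pair has different heights, and for large $\Theta$ the higher point satisfies (4.9).

Extend $\mathcal F$ by
$$\mathcal Fx=\sum_u\big(1-\|x-u\|/\varepsilon'\big)_+\,\mathcal Fu,$$
where the sum is over the prescribed points and the balls of radius $\varepsilon'$ are disjoint. This map is Lipschitz.

The condition of Definition 2.1 is immediate if $\mathcal F$ vanishes at one of the two points. It holds for two points in the same ball, because their values are positive multiples of one vector. For points in different balls it follows from (4.9) when $\varepsilon'$ is small. □

**Corollary 4.5.** *Fix $0\le\theta<1$, $-1<\delta\le0$, $\gamma>0$, $\bar\lambda>0$ and $\mu\in(0,1/5]$. The following are equivalent.*

(i) *$(\theta,\delta,\gamma)$ is overdamped.*

(ii) *For every problem satisfying Assumption 3.1 and all starting points, Algorithm 3.2 stops at a solution or satisfies $\inf_n\operatorname{res}(y_n)=0$.*

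(iii) *The conclusion of* (ii) *holds whenever $C\subset\mathbb R^6$ is a polytope and $\mathcal F$ is Lipschitz and quasi-monotone on $\mathbb R^6$.*

*Proof.* Theorem 3.5 gives (i)⇒(ii), and (ii)⇒(iii) is clear. If (i) fails, apply Theorem 4.4 with $\lambda=\bar\lambda$. By (4.8), the test (3.1) accepts $\bar\lambda$ at every iteration. The residuals then take finitely many positive values, so (iii) fails. □

**Remark 4.6.** Since $\rho_n=1$, these are also orbits of the corresponding Tseng iterations. Taking $\gamma=1$ shows that $\mathcal S_D\ne\emptyset$ cannot be deleted from the analysis of the self-adaptive method of [9] or the two-step method of [11].

The examples exploit the fact that the step-size rules inspect $\mathcal F$ only at $w_n$ and $y_n$. Their global Lipschitz constants are not controlled, and we claim nothing about fixed steps $\lambda<1/L$.

## 5 Illustrations

The region has a closed form when $q$ has real zeros.

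**Proposition 5.1.** *If $\theta=\delta=0$, the parameters are overdamped exactly when $\gamma\le1$. If $\theta>0$ and $-\theta^2/4\le\delta\le0$, they are overdamped exactly when*
$$\gamma\le\gamma^*=1-\frac1{p(\zeta_*)},\qquad\zeta_*=\frac{1+\theta}{\theta-\delta+\sqrt{(\theta-\delta)^2+3\delta(1+\theta)}}.$$
*For $\delta=0$ this gives $\gamma^*=(1-\theta)^2/(1+\theta)^2$.*

*Proof.* In the first case $h_k=\gamma(1-\gamma)^{k-1}$.

In the second case $h_2<0$ for $\gamma\ge1$, so let $\gamma<1$. Then $h$ is a positive multiple of $(1-(1-\gamma)p)^{-1}-1$. Write
$$1-p(\zeta)=(1-\zeta)(1-\sigma_1\zeta)(1-\sigma_2\zeta),\qquad1>\sigma_1\ge\sigma_2\ge0.$$
The polynomial $p$ has its local maximum at $\zeta_*\in(1,1/\sigma_1)$.

If $\gamma\le\gamma^*$, all roots of $p=1/(1-\gamma)$ are real and positive. Hence $(1-(1-\gamma)p)^{-1}$ is a product of geometric series with positive ratios, and $h_k\ge0$.

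If $\gamma>\gamma^*$, two roots are nonreal. For $\delta=0$ there is no other root. For $\delta<0$, the third root satisfies
$$\zeta_1>\frac1{\sigma_2}\ge\frac{1+\theta}{\theta-\delta},$$
where the last inequality is equivalent to $\sigma_2^2\le\sigma_1$. It follows that $\zeta_1^3>p(\zeta_1)/|\delta|$, and the right-hand side is the product of the three roots. So the nonreal roots have modulus less than $\zeta_1$. In both cases Lemma 2.3 forces a negative coefficient. □

**Example 5.2.** For $\delta=0$, Assumption 3.1(2)(ii) of [10] allows
$$\gamma<\frac{2(1-\theta)^2}{\theta(1+\theta)+(1-\theta)^2}.$$
This bound is at least $2\gamma^*$. The experiments in [10] use $\theta=15/16$, for which Proposition 5.1 gives the following values.

| $\delta$ | $\gamma^*$ | $\gamma$ used in [10] | Overdamped? |
|---|---|---|---|
| $0$ | $1/961\approx0.0010$ | none | not applicable |
| $-0.02$ | $\approx0.0019$ | $1/165\approx0.0061$ (Examples 5.2, 5.3) | no |
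| $-0.1$ | $\approx0.0090$ | $1/750\approx0.0013$ (Example 5.1) | yes |

Here negative $\delta$ enlarges the admissible range of $\gamma$. The choice in the last row is overdamped only because of its second inertial term.

## 6 Conclusion

For $0\le\theta<1$ and $-1<\delta\le0$, quasi-monotonicity alone does not protect the projection and contraction method under the usual adaptive step sizes. With the test (3.1) and $\mu\le1/5$, the method produces arbitrarily small residuals on all bounded quasi-monotone Lipschitz problems exactly when its parameters are overdamped. This is the condition under which the weights in (3.3) express each inertial point as a convex combination of earlier contraction points.

The guarantee concerns the best iterate. We leave open whether the whole residual sequence tends to zero, and what happens for a fixed step below $1/L$.
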